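# Leapfrog on Surfaces: Convergence with Fixed End Points and a Divergent Birkhoff Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leapfrog algorithm improves a feasible trajectory by re-optimizing overlapping pieces of it. Its accumulation points are critical trajectories, and we ask whether there is only one when the state space is two-dimensional. For fixed end points, free terminal time and positive running cost, the whole sequence of states and costates is shown to converge. The hypotheses are that the optimality system has a continuous flow, that short extremals are uniquely optimal and determine their costates, and that the iterates stay in a compact set of such extremals. Neither analyticity nor nondegeneracy is needed. In particular, leapfrog with short enough pieces converges on every complete Riemannian or Finsler surface. For closed curves leapfrog becomes Birkhoff's curve shortening process, and the answer is different. Every closed surface carries a smooth metric for which the process can accumulate on a circle of distinct closed geodesics. On the sphere this metric can be arbitrarily close to the round one. This settles the case left open by Bowditch. Moreover, a closed surface has a smooth metric with a nonempty open invariant set of divergent polygons if and only if it is non-orientable.

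**Key words:** Optimal control, leapfrog algorithm, geodesics, Birkhoff curve shortening, sign changes, uniqueness of limits.

## 1 Introduction

Convergence theorems for descent methods are of two kinds. The weaker kind says that every accumulation point of the iterates is critical. The stronger kind says that the iterates have a limit. The difference matters for indirect methods in optimal control, where the purpose of the iteration is to deliver an initial costate.

The leapfrog algorithm was introduced by Noakes [15] for geodesics and extended to optimal control by Kaya and Noakes [12]. A result of the stronger kind is stated in [12, Theorems 5.1 and 5.2], and is quoted by Sutti and Vandereycken [17], who study local convergence. The argument in [12], however, shows only that each accumulation point is a fixed point of the iteration. It does not exclude a slow drift along a continuum of critical trajectories of equal cost.

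For closed curves the same iteration goes back to Birkhoff [3]. Bowditch [5] showed that it can fail to converge on a smooth Riemannian 3-manifold, and left the case of surfaces open. For analytic energies, drift is excluded by the Łojasiewicz inequality [1]. The difficulty is therefore with non-analytic data.

In this paper we answer both questions in dimension two.

- With fixed end points, free terminal time and positive running cost, leapfrog converges under qualitative uniqueness and compactness assumptions of the type made in [12] (Theorem 5.1). The proof uses no second derivatives. The assumptions hold on every complete Riemannian or Finsler surface when the pieces are short.
- On every closed surface there is a smooth metric for which Birkhoff's process diverges from some initial polygon (Theorem 6.2). The example defeats every method that satisfies a standard sufficient-decrease condition (Theorem 6.1).
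- Divergence on a nonempty open invariant set of polygons occurs, for some smooth metric, exactly on the non-orientable closed surfaces (Theorems 6.2 and 6.3).

Three earlier ideas are used. Counting sign changes to prove convergence is due to Matano [13] for parabolic equations and Smillie [16] for tridiagonal systems; intersection numbers under geodesic replacement were studied by Hass and Scott [10]. The use of a one-dimensional kernel in Lemma 6.3 follows Hale and Raugel [9]. Spiral valleys as an obstacle to descent go back to Curry [6]; see also [1] and, for harmonic maps, Topping [18]. On a surface there are no spare coordinates in which to place such a valley, because neighbouring geodesics of a two-parameter family cross each other. We produce the valley as an integral transform of the metric, along the envelope of the limit geodesics.

Uniqueness of the limit has also been studied for the curve shortening flow [8, 7], and was recently proved on orientable analytic surfaces [11]. Our example applies to that flow too (Corollary 6.1), but we claim no priority for that case.

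The paper is organised as follows. Section 2 states the problem and the assumptions, and Section 3 describes the algorithm. Section 4 collects facts about accumulation points. Section 5 proves convergence with fixed end points, and Section 6 treats closed curves.

## 2 Preliminaries

Let $M$ be a smooth surface without boundary, for example $\mathbb{R}^2$, and let $x_0\neq x_f$ be points of $M$. Consider

$$\mathrm{P}:\begin{cases}\text{minimize} & \displaystyle\int_0^{t_f} f_0(x(t),u(t))\,dt\\ \text{subject to} & \dot x(t)=f(x(t),u(t)),\quad u(t)\in\mathcal U,\\ & x(0)=x_0,\quad x(t_f)=x_f,\end{cases}$$

where $t_f$ is free and $f_0>0$. The functions $f$ and $f_0$ are continuous, and $C^1$ in $x$. The set $\mathcal U$ may be bounded, and controls may be defined chart by chart.

Put $H=f_0+\langle\psi,f\rangle$. We suppose that $\mathcal H(x,\psi)=\min_{u\in\mathcal U}H(x,\psi,u)$ is always attained, and write $\Sigma=\{\mathcal H=0\}$. The *optimality system* is

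$$\dot x=f(x,u),\qquad \dot\psi=-\partial H/\partial x,\qquad H(x,\psi,u)=\mathcal H(x,\psi)=0. \tag{1}$$

Its solutions are called *extremals*. An extremal from $x_0$ to $x_f$ is a *critical trajectory*.

The function $\mathcal H(x,\cdot)$ is finite, concave and positive at $0$. So the fibre $\Sigma_x$ is the boundary of an open convex subset of a plane. In particular it is a one-dimensional topological manifold.

**Assumption 1** *On $\Sigma$ the minimizing control is unique and continuous, and the solutions of (1) form a continuous local flow on $\Sigma$.*

We parameterize extremals by the accumulated cost $s$. The velocity $dx/ds=f/f_0$ is then a continuous function on $\Sigma$. It never vanishes, because its pairing with $\psi$ is $-1$.

**Assumption 2** *There are an open set $O\subset\Sigma$ and $\delta>0$ such that each extremal arc in $O$ of cost at most $3\delta$ is, up to a time shift, the only optimal trajectory between its end points.*

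**Assumption 3** *The costate along an extremal arc in $O$ of positive cost is determined by the state and control along that arc.*

**Example 1 (Geodesics and navigation)** Let $M$ have a complete smooth Riemannian or Finsler metric, which need not be symmetric. Take $f_0=1$ and restrict the velocity to the unit disc. This includes time-optimal navigation in a weak current. The extremals are the unit-speed geodesics, and the velocity determines the costate. Short geodesics are uniquely minimizing, uniformly over compact sets [2]. So Assumptions 1–3 hold for any relatively compact $O$ and small $\delta$. The same is true for Riemannian metrics of class $C^{1,1}$ [14]. □

**Example 2 (The van der Pol system)** Let

$$\dot x_1=x_2,\qquad \dot x_2=-x_1-(x_1^2-1)x_2+u,\qquad f_0=1+\tfrac12(|x|^2+u^2),$$

with $u\in\mathbb R$. The minimizing control is $u=-\psi_2$, and the equation for $\dot\psi_2$ then determines $\psi_1$. This gives Assumptions 1 and 3.

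Let $O$ be relatively compact. Since $\partial\mathcal H/\partial\psi\ne0$ on $\Sigma$, the method of characteristics gives, for each $(\bar x,\bar\psi)\in O$, a solution of $\mathcal H(x,\nabla S)=0$ with $\nabla S(\bar x)=\bar\psi$ on a ball of uniform radius. Along any trajectory in this ball,

$$f_0+\frac{d}{dt}S=\tfrac12\,(u+\partial S/\partial x_2)^2 .$$

For small $\delta$, trajectories from $\bar x$ of cost at most $3\delta$ cannot leave the ball. Assumption 2 follows. □

## 3 Leapfrog Algorithm

The algorithm of [12] is as follows.

**Step 0** Take a feasible trajectory. Cut it at points $z_0=x_0,z_1,\dots,z_q=x_f$ into $q\ge2$ pieces, each of cost at most $\delta$.

**Step $k$** For each $i=1,\dots,q-1$, in a fixed order, perform the following *update*.

> **Step $k.1$** Replace the two pieces between $z_{i-1}$ and $z_{i+1}$ by the optimal trajectory between these points.
>
> **Step $k.2$** Move $z_i$ to the point that halves the cost of this trajectory.

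We call Step $k$ a *sweep*. Updates do not increase the total cost, and they preserve the bound $\delta$ on the cost of each piece. The last assumption is the counterpart of [12, Assumption 5].

**Assumption 4** *Every subproblem in Step $k.1$ is solved by an extremal arc that lies in one fixed compact set $K\subset O$.*

In Example 1 this is automatic. Take for $K$ the part of $\Sigma$ over the closed forward ball about $x_0$ whose radius is the initial cost, and then choose $O$ and $\delta$. In Example 2 it remains a hypothesis on the run.

There is also a closed version of the algorithm. Let $M$ be a closed smooth Riemannian surface with distance $d$. Choose $\delta$ so small that balls of radius at most $3\delta$ are strongly convex, and that $d(p,\cdot)^2$ is smooth with Hessian at least the identity on the ball of radius $3\delta$ about any $p$. For $q\ge4$ let

$$Y=\{z\in M^q:\ d(z_i,z_{i+1})\le\delta\ \text{ for all } i\in\mathbb Z/q\}.$$

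A sweep $F:Y\to Y$ moves each $z_i$ once, in a fixed order, to the midpoint of its two neighbours. We call this *closed leapfrog*. When $q$ is even and the even indices are updated before the odd ones, it is *Birkhoff's process*. Each half-sweep then passes from a geodesic polygon to the polygon formed by the midpoints of its sides.

## 4 Further Definitions and Facts

### 4.1 Accumulation points with fixed ends

Number the updates after the first sweep by $j$. Let $\mu_j$ be the piecewise extremal trajectory after update $j$, and let $\lambda_j\in\Sigma_{x_0}$ be its initial costate. Let $\alpha$ be the limit of the total costs. Convergence of trajectories will mean uniform convergence of the state and costate on each piece, with each piece parameterized on $[0,1]$ proportionally to cost.

The next lemma is a form of the splicing argument of [12].

**Lemma 4.1** *Under Assumptions 1–4 the following hold.*

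*(a) $\alpha>0$, and the cost of each piece tends to $\alpha/q$.*

*(b) $\lambda_{j+1}-\lambda_j\to0$, and the set $\Lambda$ of accumulation points of $(\lambda_j)$ is compact and connected.*

*(c) For $\lambda\in\Lambda$, the extremal $\gamma_\lambda$ of cost $\alpha$ starting at $(x_0,\lambda)$ lies in $K$ and ends at $x_f$. Along any subsequence with $\lambda_j\to\lambda$, we have $\mu_j\to\gamma_\lambda$.*

*Proof.* Velocities are bounded on $K$ and $x_0\ne x_f$, so $\alpha>0$. Let $\ell_1,\dots,\ell_q$ be the costs of the pieces. An update at $z_i$ that saves cost $\Delta\geq 0$ replaces both $\ell_i$ and $\ell_{i+1}$ by $(\ell_i+\ell_{i+1}-\Delta)/2$. It lowers the sum of the squared costs by at least $(\ell_i-\ell_{i+1})^2/2$. Hence $\Delta$ and $\ell_i-\ell_{i+1}$ tend to zero along the updates at $z_i$. Every index is updated in every sweep, so (a) follows.

Take a subsequence of updates along which the two old pieces and the inserted arc converge. The limits are two trajectories with the same end points and the same cost $2\alpha/q\le2\delta$, and the second is an extremal in $K$. By Assumptions 2 and 3 they agree in state and costate. By compactness, the change made by one update therefore tends to zero. This gives (b), since a bounded sequence with vanishing increments has a connected set of accumulation points.

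The costate is continuous at $z_i$ just after $z_i$ is updated. So all jumps of the costate tend to zero, and every accumulation point of $(\mu_j)$ is a single extremal. It is determined by its initial costate, which gives (c). □

### 4.2 Energy of closed polygons

For closed leapfrog put $E(z)=\sum_i d(z_i,z_{i+1})^2$, and let $\operatorname{dist}$ be the distance in $M^q$. From now on $c$ and $C$ denote positive constants.

**Lemma 4.2** *For $z\in Y$,*

$$E(z)-E(Fz)\ge \operatorname{dist}(z,Fz)^2,\qquad |\nabla E(z)|\le C\operatorname{dist}(z,Fz). \tag{2}$$

*Proof.* As a function of $z_i$ alone, $E$ is critical at the new midpoint. Its Hessian is at least twice the identity along the segment from the old point to the new one. Summing over the updates gives the first inequality. The $i$th partial gradient vanishes just after update $i$, at a tuple within $\operatorname{dist}(z,Fz)$ of $z$. This gives the second. □

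So the accumulation points of $(F^kz)$ form a compact connected set of critical points of $E$, all of the same energy. A nonconstant critical point consists of equally spaced points on a closed geodesic. There the kernel of the Hessian of $E$ is isomorphic to the space of periodic Jacobi fields, and its index is the index of the geodesic [4]. The kernel thus has dimension $1+\dim\ker(P-I)\le3$, where $P$ is the linearized Poincaré map.

We call $z$ *divergent* if the accumulation points of its orbit determine more than one nonconstant closed geodesic. Geodesics that differ by a shift of parameter are regarded as the same, so mere sliding of the vertices does not count as divergence.

## 5 Convergence Analysis

Assumptions 1–4 hold throughout this section. Suppose, for a contradiction, that $\Lambda$ has more than one point. Being connected, it contains an open arc of $\Sigma_{x_0}$. We identify this arc with an open real interval containing $0$.

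### 5.1 Graphs and sign changes

The state trajectory of $\gamma_0$ is a regular $C^1$ curve, possibly with self-intersections. Extend it slightly at both ends by the flow. Using a transverse $C^1$ vector field along it, we obtain a $C^1$ immersion into $M$ of a thin strip with coordinates $(\xi,v)$. The axis $v=0$ is mapped to the curve, with $\xi=s$.

Fix a small tolerance. Call an extremal arc *near* if its state and costate are uniformly closer than this tolerance to those of a subarc of the extended $\gamma_0$. For a small enough tolerance, near arcs lie in $O$ and lift to the strip as graphs over $\xi$, with $0.9<d\xi/ds<1.1$. We always work with these lifts.

Choose $I=[-\eta,\eta]$ inside the open interval, with $\eta$ small. For $\lambda\in I$ the extremal $\gamma_\lambda$ is near. It is the graph of a function $v_\lambda$ on $[0,\alpha]$ that vanishes at both ends. By Lemma 4.1(c), if $j$ is large and $\lambda_j\in I$, then $\mu_j$ consists of near arcs. It is then the graph of a continuous function $m_j$ on $[0,\alpha]$ that also vanishes at both ends.

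**Lemma 5.1** *If two near arcs meet at two points whose $\xi$-coordinates differ by at most $5\delta/2$, then they agree in state and costate wherever both are defined.*

*Proof.* Both arcs visit the two points in the same order, at a cost less than $3\delta$. By Assumptions 2 and 3 they agree between the points. By Assumption 1 they agree beyond them. □

**Lemma 5.2** *For $\lambda<\lambda'$ in $I$, the function $v_{\lambda'}-v_\lambda$ has finitely many zeros and changes sign at each interior zero. Its sequence of signs $\omega$, read from left to right, does not depend on $\lambda$ and $\lambda'$.*

*Proof.* The initial costates differ, so by Lemma 5.1 the zeros are more than $5\delta/2$ apart.

Suppose that there is no change of sign at an interior zero $\xi_*$. Say the difference is positive at nearby points $\xi_-<\xi_*<\xi_+$; the other case is symmetric. Let $A$ be the point of $\gamma_\lambda$ over $\xi_-$. Consider the extremals leaving $A$ with costates in a small arc of $\Sigma_A$ about the costate of $\gamma_\lambda$. Their height over $\xi_*$ depends continuously on the costate, and injectively by Lemma 5.1. So these heights fill a neighbourhood of $v_\lambda(\xi_*)$.

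One of these extremals therefore lies above $\gamma_{\lambda'}$ at $\xi_*$, and below it at $\xi_-$ and $\xi_+$. This contradicts Lemma 5.1.

Now perturb $(\lambda,\lambda')$ slightly. Every new zero is close to an old one, and there is at most one close to each. Interior zeros persist because the sign changes there, and the two end zeros are fixed. So the sequence of signs is locally constant on the connected set $\{\lambda<\lambda'\}$. □

An alternating word in the letters $+$ and $-$ is said to *occur* in a function if the function takes these signs, strictly, at some increasing sequence of points.

**Lemma 5.3** *Let $\lambda\in I$, let $j$ be large, and let $\lambda_j,\lambda_{j+1}\in I$. Every alternating word that occurs in $m_{j+1}-v_\lambda$ also occurs in $m_j-v_\lambda$.*

*Proof.* The two functions agree outside the interior of one window, whose length is at most $2.2\delta$. On this window $m_{j+1}$ is a single near arc. By Lemma 5.1, $m_{j+1}-v_\lambda$ either vanishes on the window or has at most one zero in it.

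So at most two of the points exhibiting the word lie in the window. If there are two, they lie on opposite sides of the zero. Each such point can be moved to an end of the window without changing its sign or the order of the points. □

### 5.2 Convergence to a critical trajectory

**Theorem 5.1** *Consider Problem (P) on a surface, under Assumptions 1–4. The leapfrog iterates converge, in state and costate, to a single critical trajectory. The junctions converge to the points that divide it into $q$ parts of equal cost.*

*Proof.* By Lemma 4.1 it suffices to contradict the supposition that $\Lambda$ has more than one point.

The sequence $(\lambda_j)$ accumulates both at $0$ and outside $I$, and its increments vanish. After reversing the orientation of $I$ if necessary, we find pairs $j<j'$, with $j\to\infty$, such that

$$\lambda_j\to0,\qquad \lambda_{j'}\to\eta,\qquad \lambda_l\in I\quad(j\le l\le j').$$

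Put $v=v_{\eta/2}$. By Lemma 5.2, $v_\eta-v$ has the sign sequence $\omega$, while $v_0-v$ has the opposite sequence $-\omega$. Since $m_{j'}\to v_\eta$, the word $\omega$ occurs in $m_{j'}-v$ for large $j$. By Lemma 5.3 it then occurs in $m_j-v$.

We show that the sign sequence of $m_j-v$ is exactly $-\omega$. Surround the zeros of $v_0-v$ by disjoint intervals shorter than $\alpha/(2q)$. For large $j$, the functions $m_j-v$ and $v_0-v$ have the same sign outside these intervals. Each piece of $\mu_j$ meets the graph of $v$ at most once. Otherwise it would lie on that graph by Lemma 5.1, whereas it is close to a piece of $\gamma_0$.

An interval about an interior zero meets at most two pieces. So $m_j-v$ has at most two zeros in it. The signs at its ends are opposite, so the sign changes exactly once. An interval at an end of $[0,\alpha]$ meets only one piece, and the only zero there is the end point.

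Thus the sign sequence is $-\omega$. The word $\omega$ has the same length and a different first letter, so it cannot occur in $m_j-v$. This is the required contradiction. □

**Corollary 5.1** *On a complete surface as in Example 1, leapfrog converges to a single geodesic from every feasible curve joining $x_0$ to $x_f$, provided that the curve is cut into sufficiently short pieces.*

## 6 Closed Trajectories

On a closed curve, sign words are cyclic and have no first letter, so the last step of the proof above is not available. We now show that the conclusion fails as well.

### 6.1 A metric on the sphere

Let $g_0$ be the round metric on the unit sphere $S^2\subset\mathbb R^3$. Write $\vartheta$ for longitude and $\rho=x_3-\frac12$. Choose a smooth function $b$ with $b(-x)=b(x)$, which vanishes for $|x_3|\le\frac12$, is positive for $|x_3|>\frac12$, and satisfies

$$b=e^{-1/\rho}\bigl(2+\cos(\vartheta-5/\rho)\bigr)\qquad\text{for }0<\rho\le\tfrac14 .$$

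Fix any $\varepsilon>0$ and put

$$g=(1+\varepsilon b)\,g_0 . \tag{3}$$

This metric descends to the projective plane $\mathbb{RP}^2$. Constants below may depend on $\varepsilon$.

Describe a great circle by the height $\frac12+r$ and the longitude $\theta$ of its highest point. The great circles with $r=0$ are closed geodesics of $g$, and form a family $\mathcal C$ parameterized by $\theta\in\mathbb R/2\pi\mathbb Z$. Let $J(r,\theta)$ be the integral of $b$ over half of the great circle, with respect to round arc length. Put

$$\zeta=1+5i,\qquad \varphi=\theta-5/r,\qquad w=2\sqrt\pi\,re^{-1/r},\qquad p(\varphi)=2+\operatorname{Re}(\zeta^{-1/2}e^{i\varphi}).$$

**Lemma 6.1** *As $r\downarrow0$, uniformly in $\theta$,*

$$J=w\,(p+o(1)),\qquad J_\theta=w\,(p'+o(1)),\qquad r^2J_r=w\,(p+5p'+o(1)).$$

*Proof.* At arc length $s\in[-\pi/2,\pi/2]$ from the highest point,

$$\rho=r-(\tfrac12+r)(1-\cos s),\qquad \vartheta=\theta+\beta(r,s),$$

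where $\beta$ is smooth and $\beta(r,0)=0$. Where $\rho>0$ we have $b=2e^{-1/\rho}+\operatorname{Re}(e^{i\vartheta}e^{-\zeta/\rho})$.

Substitute $s=ry$ and let $X=1/\rho-1/r$. Then $X\to y^2/4$ pointwise, and $X\ge cy^2$ where $\rho>0$. Also $\int_{\mathbb R} e^{-ay^2/4}dy=2\sqrt{\pi/a}$ for $\operatorname{Re}a>0$. Dominated convergence gives the first two formulas.

Differentiation in $r$ multiplies $e^{-a/\rho}$ by $a\rho^{-2}\cos s$, for $a=1$ and $a=\zeta$. The extra factor $(r/\rho)^2=(1+rX)^2$ tends to $1$ and does not spoil the domination. Differentiating $\beta$ contributes only $O(w)$ to $J_r$. Finally,

$$p+5p'=2+\operatorname{Re}(\zeta^{1/2}e^{i\varphi}), \tag{4}$$

which gives the third formula. □

Note that $p>1$. Since $|\zeta|^{1/2}=26^{1/4}>2$, formula (4) gives an interval $[\varphi_-,\varphi_+]$ on which $p+5p'<0$. We call this interval and its translates by multiples of $2\pi$ the *walls*.

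### 6.2 Slow loops

Let $\mathcal L$ be the space of locally $H^1$ maps $\gamma:\mathbb R\to S^2$ with $\gamma(s+\pi)=-\gamma(s)$. These are the lifts of the non-contractible loops in $\mathbb{RP}^2$. Integrals and norms are taken over $[0,\pi]$, using the Euclidean norm of $\mathbb R^3$. The *excess energy* is

$$\mathcal E(\gamma)=\int(1+\varepsilon b(\gamma))|\gamma'|^2-\pi=Q(\gamma)+\varepsilon\int b(\gamma)|\gamma'|^2,\qquad Q(\gamma)=\int\bigl(|\gamma'|^2-|\gamma|^2\bigr).$$

The *slope* $\sigma(\gamma)$ is the supremum of $|D\mathcal E(\gamma)X|$ over variation fields $X$ with $\|X\|_{H^1}\le1$.

Only odd frequencies occur in $\gamma$. Let $\gamma^{(1)}=a_1\cos s+a_2\sin s$ be its first Fourier mode. Then $Q(\gamma)\ge\frac45\|\gamma-\gamma^{(1)}\|_{H^1}^2$, so $\mathcal E\geq 0$. Since $|\gamma|=1$, the pair $(a_1,a_2)$ is orthonormal up to an error $O(\sqrt{Q(\gamma)})$.

When $\mathcal E$ is small, Gram–Schmidt orthonormalization of this pair therefore gives a unit-speed great circle $\bar\gamma$. It depends in a Lipschitz way on $\gamma\in L^2$. We give $\gamma$ the coordinates $r,\theta,\varphi$ of $\bar\gamma$, and put $y=\gamma-\bar\gamma$ and $\nu=\|y\|_{H^1}$. Since $\bar\gamma$ lies in the kernel of $Q$,

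$$c\nu^2\le Q(\gamma)=Q(y)\le\nu^2 . \tag{5}$$

If $\mathcal E\to0$, then $\nu\to0$ and $\int b(\bar\gamma)\to0$. As $b$ is positive on the caps,

$$\max(r,0)\to0\quad\text{as}\quad\mathcal E\to0. \tag{6}$$

Call $\gamma$ *slow* if $\sigma<\mathcal E^{2/3}$, and *fast* otherwise.

**Lemma 6.2** *Slow loops with small enough $\mathcal E$ have $r>0$. Uniformly over slow loops, as $\mathcal E\to0$,*

$$\mathcal E=\varepsilon w\,(p(\varphi)+o(1)),\qquad \sigma\ge c\,\mathcal E . \tag{7}$$

*If in addition $\varphi$ lies in a wall, then $\sigma\ge c\,\mathcal E/r^2$.*

*Proof.* We have $y\cdot\gamma=|y|^2/2=-y\cdot\bar\gamma$. The field $X=y-(y\cdot\gamma)\gamma$ is tangent to the sphere, and $\|X\|_{H^1}\le C\nu$. Using $\bar\gamma''=-\bar\gamma$ and (5),

$$\int\gamma'\cdot X'=\int\Bigl(\bar\gamma\cdot y+|y'|^2-\tfrac12|y|^2|\gamma'|^2\Bigr)=Q(y)+O(\nu^3)\ge c\nu^2 .$$

Let $B$ be the maximum of $b+|\nabla b|$ along $\gamma$. The term of $\mathcal E$ containing $b$ contributes $O(B\nu)$ to $D\mathcal E(\gamma)X$. Therefore

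$$\nu\le C(\sigma+B),\qquad \mathcal E\le\nu^2+CB .$$

For a slow loop $\sigma^2=o(\mathcal E)$. It follows that $0<\mathcal E\le CB$ and $\nu\le CB^{2/3}$.

Let $\rho_*$ be the maximum of $\rho$ on $\gamma(\mathbb R)$. It is positive because $B>0$. We have $|r-\rho_*|\le C\nu$, so $\rho_*\to0$ by (6). Since $B\le C\rho_*^{-2}e^{-1/\rho_*}$, we get $\nu=O(e^{-0.6/\rho_*})$. Hence $r>0$ and $1/r-1/\rho_*\to0$, and so

$$\nu=O(e^{-0.6/r}),\qquad \nu^2=o(w).$$

Within distance $C\nu$ of $\bar\gamma$, the function $b$ and its first two derivatives are $O(r^{-5}w)$. So replacing $\gamma$ by $\bar\gamma$ in $\int b(\gamma)|\gamma'|^2$ causes an error $O(\nu r^{-5}w)=o(w)$. Thus $\mathcal E=\varepsilon J+o(w)$, and Lemma 6.1 gives the first part of (7).

For a skew-symmetric matrix $A$ of norm one, the rotational invariance of $Q$ gives

$$D\mathcal E(\gamma)(A\gamma)=\varepsilon\int(\nabla b(\gamma)\cdot A\gamma)|\gamma'|^2=\varepsilon\int\nabla b(\bar\gamma)\cdot A\bar\gamma+o(w).$$

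Rotate first about the vertical axis, and then about the horizontal diameter of $\bar\gamma$. This yields

$$|J_\theta|+|J_r|\le C\sigma+o(w).$$

By Lemma 6.1, $r^2J_r-5J_\theta=w(p+o(1))$, so $\sigma\ge cw$. On a wall, $|J_r|\ge cw/r^2$. Since $w$ is comparable to $\mathcal E$, the proof is complete. □

### 6.3 Divergence

For a sequence $(\gamma_j)$ in $\mathcal L$, write $\mathcal E_j,\sigma_j,r_j,\theta_j,\varphi_j$ for the quantities attached to $\gamma_j$, and put $d_j=\|\gamma_{j+1}-\gamma_j\|_{L^2}$.

**Theorem 6.1** *For every $a>0$ there is $\bar{\mathcal E}>0$ with the following property. Suppose that*

$$r_0>0,\qquad \mathcal E_0<\min(\bar{\mathcal E},r_0^4), \tag{8}$$

*and that*

$$\mathcal E_j-\mathcal E_{j+1}\ge a\,d_j\max(\sigma_j,d_j)\quad\text{for all }j,\qquad \liminf_{j\to\infty}\sigma_j=0 . \tag{9}$$

*Then every circle of $\mathcal C$, suitably parameterized, is the $H^1$ limit of a subsequence of $(\gamma_j)$. Moreover, infinitely many of the $\gamma_j$ satisfy (8).*

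*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $\bar{\mathcal E}$, uniformly in the sequence and the indices. By (9), every step satisfies $d_j\le(\mathcal E_j/a)^{1/2}$. If $\gamma_j$ is fast, concavity of the cube root also gives

$$d_j\le(3/a)\bigl(\mathcal E_j^{1/3}-\mathcal E_{j+1}^{1/3}\bigr). \tag{10}$$

So the total movement from any index $j$ up to the next slow index is at most $C\mathcal E_j^{1/3}$. This is $o(1)\,r_0$ for $j=0$, by (8). It is $o(1)\,r_j^2$ for slow $j$, by (7).

*There are infinitely many slow indices.* Otherwise the preceding bounds would keep $r_j$ above a positive constant. But all late loops would be fast, so (9) would force $\mathcal E_j\to0$. This contradicts (6).

By (7), every slow $\gamma_j$ satisfies (8). Also $\sigma_j\ge\min(\mathcal E_j^{2/3},c\,\mathcal E_j)$ for all $j$. Hence $\mathcal E_j\to0$, and so $\nu_j\to0$ and $0<r_j\to0$. Lift $\theta_j$ to $\mathbb R$ so that $|\theta_{j+1}-\theta_j|\le Cd_j$. Then $\varphi_j=\theta_j-5/r_j$ changes by $o(1)$ between consecutive slow indices.

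*No wall is crossed downwards.* Take a wall $[\varphi_-,\varphi_+]$ below the value of $\varphi$ at the first slow index. Suppose that $\varphi<\varphi_-$ at a later slow index. Then there are slow indices $i<j$ with

$$\varphi_i=\varphi_++o(1),\qquad \varphi_j=\varphi_-+o(1),$$

such that $\varphi_l$ lies in the wall for every slow $l\in[i,j]$. Put $D=\log(\mathcal E_i/\mathcal E_j)\ge0$. For slow $l\in[i,j)$, Lemma 6.2 and (9) give

$$d_l\le Cr_l^2\,\frac{\mathcal E_l-\mathcal E_{l+1}}{\mathcal E_l}\le o(1)\log\frac{\mathcal E_l}{\mathcal E_{l+1}} .$$

Adding (10) for the fast indices, we obtain $|\theta_j-\theta_i|\le o(1)(1+D)$. With $T=1/r$, the definition of $\varphi$ now gives

$$T_j-T_i=\tfrac15(\varphi_+-\varphi_-)+o(1)(1+D).$$

On the other hand, taking logarithms in (7),

$$D=T_j-T_i+\log\frac{T_j}{T_i}+\log\frac{p(\varphi_+)}{p(\varphi_-)}+o(1).$$

Both $T_i$ and $T_j$ are large, so $|\log(T_j/T_i)|\le o(1)|T_j-T_i|$. Combining these relations,

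$$D=\int_{\varphi_-}^{\varphi_+}\frac{p+5p'}{5p}\,d\varphi+o(1)(1+D).$$

The integral is a fixed negative number. For small $\bar{\mathcal E}$ this contradicts $D\ge0$.

Consequently $\theta_j\ge\varphi_-+5/r_j\to\infty$ along the slow indices. The increments of $\theta_j$ tend to zero, so every longitude is an accumulation point modulo $2\pi$. Since $r_j\to0$ and $\nu_j\to0$, the theorem follows. □

**Theorem 6.2**

*(a) Every closed surface has a smooth metric such that, for all sufficiently large $q$ divisible by $4$, Birkhoff's process has a divergent polygon. Its orbit accumulates on a circle of distinct closed geodesics. On $S^2$ the metric can be taken arbitrarily $C^\infty$-close to the round one.*

*(b) Every closed non-orientable surface has a smooth metric such that, for all sufficiently large $q$ and every order of updates, there is a nonempty open set $U\subset Y$ of divergent polygons with $F(U)\subset U$.*

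*Proof.* Begin with $\mathbb{RP}^2$ and the metric (3). A non-contractible polygon $z$ defines a loop $\gamma_z\in\mathcal L$, with each side traversed at constant speed in time $\pi/q$. Then $\mathcal E(\gamma_z)=(q/\pi)E(z)-\pi$. The sides are geodesics, so the first variation involves only the vertices, and $\sigma(\gamma_z)\le C|\nabla E(z)|$. With lifts chosen consistently, $\|\gamma_{Fz}-\gamma_z\|_{L^2}\le C\operatorname{dist}(z,Fz)$. By Lemma 4.2, every orbit satisfies (9), with a constant $a$ that may depend on $q$.

Now place the vertices at equal spacing along half of a great circle with small $r>0$. Replacing arcs by geodesic segments does not raise the energy, so $\mathcal E(\gamma_z)\le\varepsilon J=O(w)$. By (5), the great circle $\bar\gamma_z$ is within $O(\sqrt w)$ of the chosen circle at the vertices, and hence everywhere. So (8) holds for small $r$.

The polygons with short sides that satisfy (8) thus form a nonempty open set $U_0$. By Theorem 6.1, their orbits diverge and return to $U_0$ infinitely often. The set $U=\bigcup_{k\ge0}F^{-k}(U_0)$ proves (b) for $\mathbb{RP}^2$.

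An orbit of Birkhoff's process in $\mathbb{RP}^2$ lifts to an antipodally symmetric orbit of Birkhoff's process on $S^2$, with twice as many vertices. Since $\varepsilon$ is arbitrary, this proves (a) for $S^2$.

For small $\bar{\mathcal E}$, all orbits starting in $U_0$ stay in $\{|x_3|<0.6\}$. If the sides are shorter than $1/20$, the updates depend only on the metric in the band $\{|x_3|\le\frac34\}$. This band is an annulus, and its image in $\mathbb{RP}^2$ is a Möbius band. Every surface contains an annulus, and every non-orientable surface contains a Möbius band. Extending the metric from there, and defining $U$ as before, completes the proof. □

**Corollary 6.1** *For the metric (3) on $S^2$, the curve shortening flow starting from a great circle with small $r>0$ accumulates at every circle of $\mathcal C$.*

*Proof.* By Grayson's theorem [8], an embedded closed curve on a closed surface either shrinks to a point or flows for all time. Antipodal symmetry excludes the first alternative.

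Parameterize the curves with constant $g$-speed as elements of $\mathcal L$, letting the point $s=0$ move normally. Initially $\mathcal E\le\varepsilon J$, so (8) holds for small $r$, by (5). Let $k$ be the $L^2$ norm of the curvature. Then

$$-\dot{\mathcal E}\ge ck^2,\qquad \sigma\le C\min(k,1),\qquad \|\partial_t\gamma\|_{L^2}\le C(k+k^2),$$

where $k^2$ bounds the tangential velocity. Initially $k>0$, since by Lemma 6.2 no loop with small positive $\mathcal E$ is critical.

On the maximal time interval where $k>0$, take sample times so close together that $k$ varies by at most a factor of two between them and $(1+k)^2\Delta t\le1$. The samples satisfy the first part of (9), with $a$ independent of $r$. They satisfy the second part because $k\to0$ at the end of the interval if it is finite, and $\int k^2dt<\infty$ otherwise. Theorem 6.1 now applies. □

### 6.4 Orientable surfaces

We return to an arbitrary closed smooth Riemannian surface, with any $q\ge4$ and any order of updates.

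**Lemma 6.3** *Every limit geodesic of a divergent polygon has $P=I$.*

*Proof.* Suppose that a limit geodesic has $P\ne I$. Take a small disc transverse to it in the unit tangent bundle, and consider the return map for its period. By the implicit function theorem, the fixed points near the centre of the disc lie on a smooth arc.

The limit geodesics, taken modulo shifts, form a continuum with more than one point. So no compact neighbourhood of a point in this continuum is totally disconnected. Near our geodesic the continuum is a set of fixed points in the disc, or the quotient of such a set by a finite group if the geodesic is multiply covered. This set of fixed points must therefore contain a subarc, on which still $P\neq I$.

Let $z'$ be an accumulation point of the orbit whose geodesic corresponds to an interior point of the subarc. Varying the geodesic along the subarc and shifting the vertices gives a smooth two-dimensional manifold of critical points through $z'$. The kernel of the Hessian at $z'$ has dimension at most two. So the Hessian is nondegenerate transversally to this manifold, and

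$$|E-E(z')|\le C|\nabla E|^2\quad\text{near }z'.$$

Put $E_k=E(F^kz)-E(z')\geq0$. While $F^kz$ is near $z'$, (2) gives

$$\operatorname{dist}(F^kz,F^{k+1}z)\le C\bigl(\sqrt{E_k}-\sqrt{E_{k+1}}\bigr).$$

Once the orbit comes close enough to $z'$, it therefore stays near $z'$ and has finite length. It converges, which is a contradiction. □

**Theorem 6.3** *On a closed orientable surface with any smooth metric, there is no nonempty open set $U\subset Y$ of divergent polygons with $F(U)\subset U$.*

*Proof.* Suppose that $U$ is such a set. Let $Z$ be the compact set of nonconstant critical points in $Y$ with $P=I$. By Lemma 6.3, every orbit in $U$ approaches $Z$.

*The linearized sweep.* Fix $z\in Z$. Let $G$ be the Hessian of $E$ at $z$, and let $A=DF(z)$. By orientability, the normal Jacobi operator is a scalar Sturm–Liouville operator with periodic boundary conditions. Its lowest eigenvalue is simple, whereas $0$ is a double eigenvalue. So the lowest eigenvalue is negative, and $G$ has a negative direction.

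Expanding (2) at $z$ gives

$$G(v,v)-G(Av,Av)\ge2|v-Av|^2,\qquad |Gv|\le C|v-Av|. \tag{11}$$

Each linearized update fixes $\ker G$. Hence $\ker(A-I)=\ker G$, which has dimension three. Applied to complex vectors, the first inequality in (11) shows that $1$ is the only eigenvalue of $A$ on the unit circle. It also excludes a Jordan block at $1$, because its left side vanishes when $Av-v\in\ker G$.

If $A$ had no eigenvalue outside the closed unit disc, then $A^kv$ would converge to a point of $\ker G$ for every $v$. By (11) we would have $G\ge0$, which is false. So the spectral projection $\Pi_z$ for the eigenvalues outside the disc is nonzero.

The multiplicity of the spectrum on the unit circle is constant on $Z$. So the other eigenvalues stay uniformly away from the circle, and $\Pi_z$ is continuous in $z$. There are therefore $N\geq1$ and $R\ge1$ such that, for all $z\in Z$,

$$|A^Nv|\ge4R|v|\ \text{ on }\operatorname{im}\Pi_z,\qquad |A^Nv|\le R|v|\ \text{ on }\ker\Pi_z .$$

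*Separation of nearby orbits.* For distinct polygons $x,x'$ near $z\in Z$, let $v=x'-x$ in normal coordinates at $z$. Say that the pair is *split at $z$* if $|\Pi_zv|\ge|v-\Pi_zv|$. By the last display and uniform continuity, there are $\kappa,c_1>0$ with the following property. If $x$, $x'$ and $\tilde z\in Z$ lie within $\kappa$ of $z$, and the pair is split at $z$, then $(F^Nx,F^Nx')$ is split at $\tilde z$, with $|\Pi v|$ at least doubled. Moreover,

$$\operatorname{dist}(x,F^Nx)+\operatorname{dist}(x',F^Nx')\ge c_1\operatorname{dist}(x,x'). \tag{12}$$

Let $L\ge1$ be a Lipschitz constant of $F^N$, and let $0<\kappa'<\min(\kappa/3,\,c_1\kappa/(4L))$. Take $x\in U$ with $E(x)$ arbitrarily close to $\inf_UE$, and write $x^{(k)}=F^{kN}x$. After replacing $x$ by a late iterate, we may assume that each $x^{(k)}$ is within $\kappa'$ of some $z^{(k)}\in Z$, and within $\kappa'$ of $x^{(k+1)}$.

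Since $U$ is open, there is $x'\in U$ arbitrarily close to $x$ such that the pair is split at $z^{(0)}$. The iterated pairs remain split and separate, until their distance first reaches $\kappa/(2L)$. At that moment the distance is at most $\kappa/2$, so (12) applies. The orbit of $x'$ then moves by at least $c_1\kappa/(4L)$ in $N$ sweeps. By (2) and the invariance of $U$,

$$\inf_UE\le E(x')-\frac1N\Bigl(\frac{c_1\kappa}{4L}\Bigr)^2 .$$

But $E(x')$ can be arbitrarily close to $\inf_UE$. This is a contradiction. □

### 6.5 Further comments

Theorem 5.1 concerns two states and a free terminal time. Fixing the terminal time adds a state, so the fixed-time van der Pol computation in [12] is not covered. Problems with bang–bang arcs generally violate Assumptions 1 and 3. No rate of convergence is claimed.

Theorem 6.3 excludes open invariant sets of divergent polygons on orientable surfaces. We have not proved that the divergent polygons there form a set of measure zero.
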